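# A HARMONIC LAW FOR STATE COVARIANCES: HOW MANY CALIBRATION SEQUENCES DOES A STATE SPACE MODEL NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Input-aware reduction of a state space model (SSM) balances it against a state covariance estimated from calibration sequences. Without mixing assumptions, existing guarantees can require as many sequences as there are states, yet a handful suffice in practice. We identify a reason. Let a linear system with $n$ states and $m$ inputs start from rest under a stationary input. We prove that the share of the state covariance carried by any one time profile has $i$-th eigenvalue at most $1/\lceil i/m\rceil$. The bound is exact, and holds for every system, input spectrum and horizon. For stationary Gaussian inputs, $O(m\log^2 n)$ sequences therefore estimate the covariance to constant relative accuracy in every direction, and $\Omega(m\log(n/m))$ can be necessary. Near-optimal certificates at reduced order $r$ need only $O(m\log^2 r)$ sequences, whatever $n$ is. Nonstationary inputs obey an analogous bound that is logarithmic in the horizon and in their condition number.

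## 1 INTRODUCTION

The memory of a deep SSM at inference grows with its state dimension, and many of its states can be removed after training. POISE (Anonymous, 2026) removes them by balancing each linear system against the covariance $P$ of its state under deployment inputs. It estimates $P$ from $N$ calibration sequences, and its finite-sample certificate requires a relative error $\eta<1$ in every direction.

This is a demanding requirement, because state covariances are badly conditioned and SSMs are built to have long memory. If the state barely decorrelates within a sequence, each sequence might count as a single sample, and $N$ would have to exceed $n$. Proposition 3 of the POISE paper does not exclude this: it asks for $N\gtrsim L\log n$, where the almost-sure constant $L$ can be of order $n$ and is infinite for Gaussian inputs. Yet in that paper's experiments, covariances of 64-state systems estimated from four sequences give the same accuracy as those estimated from 2048.

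We ask how many sequences the *worst* system needs. The answer depends on two features of the construction: the state starts from rest, and it is driven through only $m$ inputs. Together they prevent many state directions from following the same course in time.

Our contributions are as follows:

**(a) An exact harmonic law.** Under any stationary input, one time profile carries at most $1+\frac12+\dots+\frac1n$ of the $n$ whitened dimensions of a single-input system. We prove this eigenvalue by eigenvalue, for any number of inputs, and the shift register attains equality (Theorem 1).

**(b) A sharp bound without stationarity.** For an input of length $T$ and condition number $\kappa$, the corresponding quantity is $O(m\log(e\kappa T))$ (Theorem 2).

**(c) Calibration size.** The number of sequences needed to estimate $P$ is determined up to one logarithm (Theorem 3). For a single input it is $O(\log^2 n)$, where earlier guarantees of this generality are at least linear in $n$. The reduction itself needs a number independent of $n$ (Theorem 4).

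## 2 RELATED WORK

**Empirical Gramians.** Balancing against covariances of sampled trajectories goes back to Lall et al. (2002) and underlies CoBRAS (Otto et al., 2023). POISE adds stability, an error identity and the concentration bound quoted above. We use its error bound unchanged and replace the statistical step.

**Covariances of dependent data.** The closest work is Tu et al. (2022). They show that $N\gtrsim n$ trajectories give the regression rate of independent data without mixing or stability, and that this threshold is sharp over all linear systems. Their bounds for fewer trajectories assume diagonalizable dynamics of spectral radius at most one and a full-row-rank input matrix, so that $m\ge n$. We show that for few inputs the covariance can be estimated far below this threshold. Single-trajectory bounds (Simchowitz et al., 2018; Ziemann, 2022) need a long horizon and compare the empirical covariance with a Gramian over a shorter one. Polylogarithmically many samples also estimate a Toeplitz covariance (Eldar et al., 2020), but that error is measured against the largest eigenvalue.

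**Tools.** Theorem 1 combines Fejér–Riesz factorization with the radial isotropic position of Tyler (1987) and Forster (2002). Theorem 2 uses the reproducing kernel thesis for Hankel operators (Bonsall, 1984), in the vector-valued form of Treil (2012). The remaining steps are standard: matrix Laplace transforms (Tropp, 2012), lower tails from fourth moments (Oliveira, 2016), the pairing estimate of Buchholz (2001), and the head–tail split of Cohen et al. (2015). The new content is the two coherence bounds and the sample sizes they imply.

## 3 TEMPORAL COHERENCE OF A SINGLE SSM

### 3.1 Setting

Let $u_0,\dots,u_{T-1}\in\mathbb R^m$ be a random input with finite second moments. Stack it as $\mathbf u$ and put $\Sigma:=\mathbb E[\mathbf u\mathbf u^\top]$. We call it *stationary* if $\mathbb E[u_ku_l^\top]$ depends only on $k-l$. We consider any bank of $n$ causal filters started from rest,

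$$x_k=\sum_{j=0}^{k-1}G_j\,u_{k-1-j},\qquad G_j\in\mathbb R^{n\times m},\quad k=1,\dots,T. \tag{1}$$

The SSM $x_{k+1}=Ax_k+Bu_k$, $x_0=0$ is the case $G_j=A^jB$. Any subset of its coordinates again has the form (1). No stability is assumed.

Let $X\in\mathbb R^{T\times n}$ have rows $x_k^\top$. A *profile* is a unit vector $a\in\mathbb R^T$. Define

$$P:=\tfrac1T\,\mathbb E[X^\top X],\qquad P_a:=\tfrac1T\,\mathbb E[X^\top aa^\top X],$$

and assume $P\succ0$. POISE averages over $0\le k<T$ instead. Since $x_0=0$, this only shifts the horizon by one and rescales $P$.

The matrices $P_a$ sum to $P$ over any orthonormal basis of profiles, so $P^{-1}P_a$ is the share of the covariance that $a$ carries. The *coherence* of the state is

$$\ell:=\max_{\|a\|=1}\operatorname{tr}(P^{-1}P_a)\le n. \tag{2}$$

It equals $n$ when every trajectory is a fixed profile times one random vector. In that case a sequence is worth a single sample.

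### 3.2 The harmonic law

Put $H_m(n):=\sum_{i=1}^n 1/\lceil i/m\rceil$. For $n\ge m$,

$$m\log(1+n/m)\le H_m(n)\le m\log(en/m).$$

For $n\le mT$, the *delay bank* outputs the $n$ input coordinates with the longest lags $j\le T-1$, ordered by decreasing lag. For $n=mT$ it is the state of a stable SSM, the *shift register*.

**Theorem 1** (Harmonic law)**.** *Let the input be stationary.*

*(i) For every filter bank (1), every horizon and every profile $a$, the eigenvalues of $P^{-1}P_a$, in decreasing order, satisfy*

$$\lambda_i(P^{-1}P_a)\le\frac1{\lceil i/m\rceil},\qquad i=1,\dots,n. \tag{3}$$

*In particular, $\ell\le H_m(n)$.*

*(ii) Equality holds for all $i$ at once for the delay bank, with $\Sigma=I$ and $a=(0,\dots,0,1)$.*

The theorem uses only second moments. The input spectrum may be singular or arbitrarily narrow, and the poles may cluster, repeat, or leave the unit disc. A single-input system with 64 states has $\ell\le4.75$ in all these cases.

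The start from rest is essential. Drive the modes $1-i\epsilon$, $i=1,\dots,n$, by one white input, and start them in their stationary law. As $\epsilon\to0$, $\epsilon P$ tends to the positive definite matrix $[1/(i+j)]_{ij}$, while the increments of the state stay bounded in mean square. Over a fixed horizon the whitened state therefore becomes constant, and $\ell\to n$.

### 3.3 Nonstationary inputs

**Theorem 2** (Coherence without stationarity)**.** *Let $\Sigma\succ0$ have condition number $\kappa$.*

*(i) Every filter bank (1) satisfies $\ell\le 4e\,m\log(e\kappa T)$.*

*(ii) If $T\ge2$ and $1\le\kappa\le2^{T-1}$, some Gaussian input of condition number $\kappa$ gives the shift register $\ell\ge\frac m3\log(\kappa T)$.*

Here $\kappa$ belongs to the input, and the conditioning of $P$ plays no role. A polynomially small noise floor is thus enough for logarithmic coherence. Part (ii) shows that some hypothesis is needed, since an exponentially growing input makes $\ell$ proportional to $n$.

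## 4 FROM COHERENCE TO CALIBRATION SIZE

Given $N$ independent sequences, define

$$\widehat P:=\frac1{NT}\sum_{j=1}^N X_j^\top X_j,\qquad \bar Y:=P^{-1/2}\widehat PP^{-1/2},\qquad \eta:=\|\bar Y-I\|.$$

Second moments alone cannot control $\eta$, since the input could vanish outside a rare event. We assume that, for some $K\ge1$ and every matrix $W$,

$$\operatorname{Var}(\mathbf u^\top W\mathbf u)\le K\,\|\Sigma^{1/2}W\Sigma^{1/2}\|_F^2. \tag{4}$$

This holds with $K=\max(2,\mu_4-1)$ for any linear image of independent centred variables with unit variance and fourth moments at most $\mu_4$. Centred Gaussian inputs have $K=2$.

### 4.1 Estimating the covariance

**Theorem 3** (Relative error of the covariance)**.** *Let $h\ge\max(\ell,1)$ and $0<t\le1$.*

*(i) Under (4), $\mathbb E\|(\bar Y-I)v\|^2\le Kh/N$ for every unit vector $v$, and*

$$\Pr\big(\widehat P\not\succeq(1-t)P\big)\le n\exp\Big(-\frac{Nt^2}{4Kh}\Big).$$

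*(ii) For a centred Gaussian input, $\Pr(\eta>t)\le 2n\exp\big(-Nt^2/(12h)\big)$.*

*(iii) Take the delay bank with standard Gaussian input, and put $H=H_m(n)$. Then $\mathbb E\|(\bar Y-I)e_1\|^2=(H+1)/N$. If $t\le\frac12$ and $N\le(H-1)/(4t^2)$, then $\Pr(\eta\le t)\le e^{-(H-1)/16}$.*

For stationary centred Gaussian inputs, Theorem 1 allows $h=H_m(n)$. Hence $\eta\le t$ with probability at least $1-\delta$ as soon as

$$N\ge 12\,H_m(n)\,t^{-2}\log(2n/\delta). \tag{5}$$

By part (iii), (5) is optimal up to its last logarithm, and the worst mean-square error in one direction is determined within a factor of two. For nonstationary inputs, Theorem 2 supplies $h$ instead.

For a direct comparison with POISE, drive the single-input shift register by independent signs. The all-ones sequence, tested on the all-ones direction, gives $L\ge(2n+1)/3$. Proposition 3 of that paper then asks for order $n\log n$ sequences. Part (i) gives the lower inequality on which its certificate rests with order $\log^2 n$.

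Part (i) also applies to regression on the state. Suppose the label noise is white, has variance $s^2$, and is independent of the inputs. On the event $\widehat P\succeq P/2$, least squares has conditional prediction risk $s^2\operatorname{tr}(P\widehat P^{-1})/(NT)\le 2s^2n/(NT)$. For stationary inputs, the rate of independent data thus holds with high probability from $O(Km\log^2 n)$ trajectories.

### 4.2 Reducing to order $r$

Now let the SSM be stable and observable, with weighted observability Gramian $Q$. Choose coordinates in which $Q=I$ and $P=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, in decreasing order. Let $\Pi$ be the orthogonal projector onto $r$ leading eigenvectors of $\widehat P$.

By Theorem 1 and equation (17) of Anonymous (2026), the truncation balanced against $\widehat P$ is stable. Its mean-square output error on the deployment law is at most

$$\varepsilon^2:=\operatorname{tr}\big((I-\Pi)P\big).$$

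Knowing $P$ would give the smallest such certificate, $\tau:=\sum_{i>r}\sigma_i^2$. If $\widehat P$ is singular, we add a multiple of $I$ in these coordinates, which leaves $\Pi$ unchanged.

**Theorem 4** (Calibration size independent of the state dimension)**.** *Let the input be stationary and satisfy (4). Let $1\le r<n$ and $\epsilon,\delta\in(0,1]$. If*

$$N\ge 384\,K\,H_m(2r)\,\epsilon^{-2}\big(\log(4r)+1/\delta\big),$$

*then $\varepsilon^2\le(1+\epsilon)\tau$ with probability at least $1-\delta$.*

No gap between singular values is assumed. The proof needs the individual eigenvalue bounds (3), because their sum alone would leave a factor $\log n$.

## 5 CONCLUSION

A linear system started from rest cannot concentrate many state directions on one time profile. For stationary inputs the exact limit is harmonic, so the calibration size depends on the state dimension only through logarithms. We have not determined whether the last logarithm in (5) can be removed. Our results also concern one linear time-invariant system: whether the inputs of a given deep layer satisfy (4) with a small constant is an empirical question, and selective SSMs are not covered.

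## REFERENCES

Anonymous. POISE: Post-training input-aware state elimination for deep state space models. Under review at ICLR 2027, 2026.

F. F. Bonsall. Boundedness of Hankel matrices. *Journal of the London Mathematical Society*, 1984.

A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Mathematische Annalen*, 2001.

M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*, 2015.

Y. C. Eldar, J. Li, C. Musco, and C. Musco. Sample efficient Toeplitz covariance estimation. In *SODA*, 2020.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.

S. Lall, J. E. Marsden, and S. Glavaški. A subspace approach to balanced truncation for model reduction of nonlinear control systems. *International Journal of Robust and Nonlinear Control*, 2002.

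R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.

S. E. Otto, A. Padovan, and C. W. Rowley. Model reduction for nonlinear systems by balanced truncation of state and gradient covariance. *SIAM Journal on Scientific Computing*, 2023.

M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In *COLT*, 2018.

S. Treil. A remark on the reproducing kernel thesis for Hankel operators. arXiv:1201.0063, 2012.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

S. Tu, R. Frostig, and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.

D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 1987.

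I. Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508, 2022.

## A PROOFS OF THE RESULTS IN THE MAIN BODY

Throughout, $\mathcal H^2$ is the Hardy space of the disc, with $\|f\|^2=\sum_j|f_j|^2=\int|f|^2\,d\theta/2\pi$. We encode a profile $a$ by the unit-norm polynomial $\beta(z):=\sum_{j<T}a_{T-j}z^j$. We write $\mathcal E$ for the complex span of the coordinates of $\mathbf u$, a finite-dimensional Hilbert space of random variables with $\|y\|^2=\mathbb E|y|^2$.

### A.1 Proof of Theorem 1

The key step is an approximation statement that holds at all frequencies simultaneously.

**Lemma 1.** *Let $\beta$ be a polynomial with $\|\beta\|=1$, and let $d\ge1$. There is a subspace $\Phi\subset\mathcal H^2$ of dimension $d-1$ such that, for every $\zeta$ with $|\zeta|=1$, some $\phi_\zeta\in\Phi$ satisfies*

$$\|\beta-(1-\zeta z)\phi_\zeta\|^2=1/d.$$

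*Proof.* Let $v(z):=(1,z,\dots,z^{d-1})^\top$, and let $d\nu:=|\beta|^2d\theta/2\pi$, a probability measure on the circle. Minimize

$$J(W):=\int\log(v^*Wv)\,d\nu$$

over Hermitian $W\succ0$ with $\det W=1$.

*The minimum exists.* Let $e$ be a leading unit eigenvector of $W$ and put $p:=e^*v$, so that $v^*Wv\ge\lambda_{\max}(W)|p|^2$. The polynomial $p$ has degree below $d$ and unit norm. Hence $|p|^2\le d$ on the circle, and Mahler's inequality gives $\int\log|p|^2\,d\theta/2\pi\ge-2d\log2$. Therefore

$$\int\log(d/|p|^2)\,d\nu\le\|\beta\|_\infty^2(\log d+2d\log2).$$

It follows that $J(W)\ge\log\lambda_{\max}(W)-C$, with $C$ independent of $W$. Since $\det W=1$, the sublevel sets of $J$ are compact.

*Isotropy.* At a minimizer $W$, differentiate $J$ along $W^{1/2}e^{sE}W^{1/2}$ for traceless Hermitian $E$. This shows that $\int W^{1/2}vv^*W^{1/2}/(v^*Wv)\,d\nu$ is a multiple of $I$. Its trace is one, so

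$$\int\frac{vv^*}{v^*Wv}\,d\nu=\frac1d\,W^{-1}. \tag{6}$$

*The subspace.* On the circle, $v^*Wv$ is a strictly positive trigonometric polynomial. By the Fejér–Riesz theorem it equals $|q|^2$, for a polynomial $q$ of degree at most $d-1$ with no zero in the closed disc. Set

$$\Phi:=\{\beta p/q:\ \deg p\le d-2\}.$$

Given $\zeta$, put $\omega:=\bar\zeta$ and

$$R(z):=\frac{v(\omega)^*Wv(z)}{\overline{q(\omega)}\,q(z)}.$$

Then $R(\omega)=1$, so $q(1-R)$ is a polynomial of degree at most $d-1$ that vanishes at $\omega$. Write it as $(1-\zeta z)p$ and take $\phi_\zeta:=\beta p/q$. Then $\beta-(1-\zeta z)\phi_\zeta=\beta R$, and (6) gives

$$\|\beta R\|^2=\int|R|^2d\nu=\frac{v(\omega)^*W\,(W^{-1}/d)\,Wv(\omega)}{|q(\omega)|^2}=\frac1d.\qquad\square$$

*Proof of Theorem 1. Part (i).* By stationarity, the map sending each coordinate of $u_k$ to the same coordinate of $u_{k+1}$, for $k\le T-2$, preserves inner products. It therefore extends to a unitary $U$ on $\mathcal E$. Let $\mathcal E_0$ be the span of the coordinates of $u_0$, so that $\dim\mathcal E_0\le m$.

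For $c\in\mathbb C^n$, put $y_k:=c^\top x_k$, $y_0:=0$ and $\gamma_j:=c^\top G_ju_0\in\mathcal E_0$. By (1), $y_k=\sum_{j<k}U^{k-1-j}\gamma_j$, and hence

$$y_{k+1}-Uy_k=\gamma_k\in\mathcal E_0,\qquad 0\le k<T.$$

For $f\in\mathcal H^2$, define $[f]:=\sum_{j<T}f_j\,y_{T-j}\in\mathcal E$. Because $y_0=0$,

$$[\phi]-U[z\phi]=\sum_{j<T}\phi_j\,(y_{T-j}-Uy_{T-j-1})\in\mathcal E_0. \tag{7}$$

Take $\Phi$ from Lemma 1. Requiring (7) to vanish for all $\phi\in\Phi$ imposes at most $m(d-1)$ linear conditions on $c$. Let $c$ satisfy them.

Write $U=\sum_\zeta\zeta E_\zeta$ for the spectral decomposition. Applying $E_\zeta$ to (7) gives $E_\zeta[(1-\zeta z)\phi]=0$ for every $\phi\in\Phi$. By Lemma 1 and Cauchy–Schwarz,

$$\|E_\zeta[\beta]\|^2=\big\|E_\zeta[\beta-(1-\zeta z)\phi_\zeta]\big\|^2\le\frac1d\sum_{k=1}^T\|E_\zeta y_k\|^2 .$$

Now sum over $\zeta$. Since $[\beta]=\sum_ka_ky_k$, we obtain $c^*P_ac\le c^*Pc/d$ on a subspace of codimension at most $m(d-1)$. The Courant–Fischer theorem gives $\lambda_{m(d-1)+1}(P^{-1}P_a)\le1/d$. Taking $d=\lceil i/m\rceil$ proves (3).

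*Part (ii).* A coordinate of lag $j$ has unit variance at $T-j$ time steps and is zero at the others. At each time, distinct coordinates are uncorrelated. Thus $P$ is diagonal with entries $(T-j)/T$, and $P_a=I/T$. The $i$-th coordinate has $T-j=\lceil i/m\rceil$. $\square$

### A.2 Proof of Theorem 2

We use Theorem 1.1 of Treil (2012). Let $\Gamma f:=\big(\sum_jf_j\Gamma_{j+k}\big)_{k\ge0}$ be a Hankel operator on scalar $\mathcal H^2$, whose entries $\Gamma_j$ lie in a Hilbert space. Then

$$\|\Gamma\|^2\le4e\sup_{|w|<1}\|\Gamma k_w\|^2,\qquad k_w(z):=\frac{\sqrt{1-|w|^2}}{1-\bar wz}. \tag{8}$$

*Proof. Part (i): reduction to a Hankel operator.* Let $\mathcal W$ be the space of $\mathbb C^m$-valued polynomials $g=\sum_{j<T}g_jz^j$ modulo $z^T$. Each $g$ is a filter with output $y_k=\sum_{j<k}g_j^\top u_{k-1-j}$. Give $\mathcal W$ the norm $\|g\|_u^2:=\sum_{k=1}^T\mathbb E|y_k|^2$, to which all adjoints below refer. Its Gram matrix $\mathcal Q$ in the coefficient basis satisfies

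$$\lambda_{\min}(\Sigma)\,I\preceq\mathcal Q\preceq T\lambda_{\max}(\Sigma)\,I. \tag{9}$$

Let $S$ be multiplication by $z$, which delays the output, and let $Dg:=y_T\in\mathcal E$. Then $S$ is nilpotent, $I-S^*S=D^*D$, and $D\beta(S)g=\sum_ka_ky_k$. The coordinates of $(TP)^{-1/2}x_k$ are the outputs of $n$ orthonormal elements of $\mathcal W$, so

$$\operatorname{tr}(P^{-1}P_a)\le\|D\beta(S)\|_F^2 .$$

Put $D_*:=(I-SS^*)^{1/2}$. Telescoping gives $\sum_kS^kD_*^2S^{*k}=I$. Hence $\|Df(S)\|_F=\|\Gamma f\|$ for the Hankel operator with entries $\Gamma_j:=DS^jD_*$, measured in the Frobenius norm. By (8), it suffices to show that $\|Dk_w(S)\|_F^2\le m\log(e\kappa T)$ for all $|w|<1$.

*Part (i): the bound on kernels.* Let $F:=(S-w)(I-\bar wS)^{-1}$. Direct expansion gives

$$I-F^*F=k_w(S)^*(I-S^*S)\,k_w(S),\qquad\text{so}\qquad\|Dk_w(S)\|_F^2=\operatorname{tr}(I-F^*F).$$

Let $F_0$ be the restriction of $F$ to $\{(1-\bar wz)p:\deg p\le T-2\}$, a subspace of codimension $m$. Its orthogonal complement contributes at most $m$ to the trace. Since $1-s\le-\log s$,

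$$\operatorname{tr}(I-F^*F)\le m-\log\det(F_0^*F_0).$$

The map $F_0$ sends $(1-\bar wz)p$ to $(z-w)p$, with no truncation. It preserves the coefficient norm, because $|z-w|=|1-\bar wz|$ on the circle. Therefore

$$\det(F_0^*F_0)=\frac{\det(V_1^*\mathcal QV_1)}{\det(V_0^*\mathcal QV_0)}$$

for two $mT\times m(T-1)$ matrices $V_0,V_1$ with orthonormal columns. By Cauchy interlacing, the numerator is at least $\det\mathcal Q/\lambda_{\max}(\mathcal Q)^m$ and the denominator is at most $\det\mathcal Q/\lambda_{\min}(\mathcal Q)^m$. By (9), the ratio is at least $(\kappa T)^{-m}$, which proves the claim.

*Part (ii).* Take independent $u_k\sim\mathcal N(0,\theta^kI)$ with $\theta:=\kappa^{1/(T-1)}\le2$, and take $a=(0,\dots,0,1)$. Both $P$ and $P_a$ are diagonal. A coordinate of lag $T-s$ contributes

$$\frac{\theta^{s-1}}{1+\theta+\dots+\theta^{s-1}}\ge\max\Big(\frac1s,\,1-\frac1\theta\Big)\ge\max\Big(\frac1s,\,\frac{\log\theta}2\Big).$$

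Summing over coordinates gives $\ell\ge m\max(\log T,\frac12\log\kappa)\ge\frac m3\log(\kappa T)$. $\square$

### A.3 Proof of Theorem 3

**Lemma 2.** *Assume (4). Let $Z_1,Z_2$ be matrices with $T$ rows that depend linearly on $\mathbf u$. Then*

$$\mathbb E\big\|Z_1^\top Z_2-\mathbb E[Z_1^\top Z_2]\big\|_F^2\le K\operatorname{tr}\big(\mathbb E[Z_1Z_1^\top]\,\mathbb E[Z_2Z_2^\top]\big).$$

*Proof.* Let $M_i$ and $M_i'$ be the values of $Z_1$ and $Z_2$ at the $i$-th column of $\Sigma^{1/2}$. Then $\mathbb E[Z_1Z_1^\top]=\sum_iM_iM_i^\top$, and likewise for $Z_2$. Applying (4) to each entry of $Z_1^\top Z_2$ bounds the left side by $K\sum_{i,j}\|M_i^\top M_j'\|_F^2$, which equals the right side. $\square$

*Proof of Theorem 3.* Put $Z:=X(TP)^{-1/2}$ and $Y:=Z^\top Z$. Then $\mathbb EY=I$ and $\|\mathbb E[ZZ^\top]\|=\ell$, and $\bar Y$ averages $N$ independent copies of $Y$. We use the matrix Laplace bound (Tropp, 2012): if a symmetric $n\times n$ random matrix $V$ has $\mathbb Ee^{\theta V}\preceq e^bI$ with $\theta>0$, then the average $\bar V$ of $N$ independent copies satisfies

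$$\Pr\big(\lambda_{\max}(\bar V)\ge s\big)\le n\,e^{N(b-\theta s)}. \tag{10}$$

*Part (i).* Lemma 2 with $Z_1=Z$ and $Z_2=Zv$ gives $\mathbb E\|(Y-I)v\|^2\le K\ell$. This proves the first claim, and shows that $\mathbb EY^2\preceq(1+K\ell)I\preceq2KhI$. Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$,

$$\mathbb Ee^{-\theta Y}\preceq\exp(-\theta+Kh\theta^2)\,I.$$

Apply (10) with $V=-Y$, $s=t-1$ and $\theta=t/(2Kh)$.

*Part (ii).* Write $Z=\sum_ig_iM_i$ with independent standard Gaussians $g_i$. By Wick's formula, $\mathbb EY^k$ is a sum over $(2k-1)!!$ pairings. Each term is $\sum M_{i_1}^\top M_{i_2}\cdots M_{i_{2k-1}}^\top M_{i_{2k}}$, with the indices constrained to be equal within pairs.

Read such a product from right to left, attaching one tensor factor to each open pair. The first member of a pair acts as $\sum_iM_i^\sharp\otimes e_i$ and the second as $\sum_iM_i^\sharp\otimes e_i^\top$, where $M_i^\sharp$ is $M_i$ or $M_i^\top$. Each of these operators has squared norm $\|\sum_iM_i^\top M_i\|=1$ or $\|\sum_iM_iM_i^\top\|=\ell$. The two outermost ones have norm one. Hence

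$$\|\mathbb EY^k\|\le(2k-1)!!\,h^{k-1}\le k!\,(2h)^{k-1}.$$

For $\theta=t/(8h)$, summing the exponential series gives $\mathbb Ee^{\theta Y}\preceq\exp(\theta+\frac83h\theta^2)I$. By (10) with $s=1+t$, the upper tail has probability at most $n\exp(-Nt^2/(12h))$. Part (i) with $K=2$ bounds the lower tail.

*Part (iii).* The last row of $Z$ has independent centred Gaussian entries of variances $\lambda_i=1/\lceil i/m\rceil$. The first column of $Z$ vanishes outside that row. Let $\xi\in\mathbb R^N$ collect its nonzero entry over the $N$ sequences. Then

$$\bar Y_{11}=\frac{\|\xi\|^2}N,\qquad \bar Y_{i1}=\frac{\|\xi\|}N\sqrt{\lambda_i}\,g_i\quad(i\ge2),$$

where the $g_i$ are independent standard Gaussians, independent of $\xi$. Thus $\mathbb E\|(\bar Y-I)e_1\|^2=2/N+(H-1)/N$.

If $\eta\le t\le\frac12$, then $\|\xi\|^2\ge N/2$, and so

$$\chi:=\sum_{i\ge2}\lambda_ig_i^2\le2Nt^2\le\frac{H-1}2.$$

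Since $\lambda_i\le1$, we have $\mathbb Ee^{-\theta\chi}\le\exp\big((\theta^2-\theta)(H-1)\big)$. Markov's inequality with $\theta=\frac14$ bounds the probability of this event by $e^{-(H-1)/16}$. $\square$

### A.4 Proof of Theorem 4

*Proof.* Put $H:=H_m(2r)$, $t:=\epsilon/8$ and $\Delta:=\widehat P-P$. Let block 1 contain the first $\min(2r,n)$ coordinates and block 2 the rest, if any. Write $P=\operatorname{diag}(P_1,P_2)$ and $X=[X^{(1)}\ X^{(2)}]$, and set

$$Z_1:=X^{(1)}(TP_1)^{-1/2},\qquad Z_2:=X^{(2)}/\sqrt T.$$

*Second moments.* Theorem 1 applies to each block. It gives $\|\mathbb E[Z_1Z_1^\top]\|\le H$. Combined with von Neumann's trace inequality, it also gives, for every profile $a$,

$$a^\top\mathbb E[Z_2Z_2^\top]\,a=\operatorname{tr}(P_a)_{22}\le\sum_{i\ge1}\frac{\sigma_{2r+i}^2}{\lceil i/m\rceil}\le\frac\tau rH_m(r).$$

The last step holds because the weights decrease, each $\sigma_{2r+i}^2$ is at most $\tau/r$, and their sum is at most $\tau$. Moreover, $\operatorname{tr}\mathbb E[Z_2Z_2^\top]\le\tau$. Lemma 2 now yields

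$$\mathbb E\|P_1^{-1/2}\Delta_{12}\|_F^2\le\frac{KH\tau}N,\qquad \mathbb E\|\Delta_{22}\|_F^2\le\frac{KH\tau^2}{rN},\qquad \mathbb E\Delta_{ii}^2\le\frac{K\sigma_i^4}N.$$

By the last bound and Minkowski's inequality, $\rho:=\sum_{r<i\le\min(2r,n)}\Delta_{ii}$ has $\mathbb E\rho^2\le K\tau^2/N$.

*The good event.* By Markov's inequality and Theorem 3(i), the four bounds

$$\|P_1^{-1/2}\Delta_{12}\|_F\le t\sqrt\tau,\qquad\sqrt r\,\|\Delta_{22}\|_F\le t\tau,\qquad|\rho|\le t\tau,\qquad\Delta_{11}\succeq-tP_1$$

all hold, except with probability at most

$$\frac{3KH}{Nt^2}+2r\exp\Big(-\frac{Nt^2}{4KH}\Big)\le\frac\delta2+\frac12e^{-1/\delta}\le\delta.$$

*The certificate.* Work on this event, and put $\Pi^\perp:=I-\Pi$. Since $\Pi^\perp$ minimizes the trace against $\widehat P$ among projectors of rank $n-r$,

$$\operatorname{tr}(\Pi^\perp\widehat P)\le\sum_{i>r}\widehat P_{ii}=\tau+\rho+\operatorname{tr}\Delta_{22}.$$

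Expanding the same trace by blocks gives

$$\operatorname{tr}(\Pi^\perp\widehat P)=\varepsilon^2+\langle\Pi^\perp_{11},\Delta_{11}\rangle+2\langle\Pi^\perp_{12},\Delta_{12}\rangle-\langle\Pi_{22},\Delta_{22}\rangle+\operatorname{tr}\Delta_{22}.$$

The first inner product is at least $-t\operatorname{tr}(\Pi^\perp_{11}P_1)\ge-t\varepsilon^2$. For the second, $\|P_1^{1/2}\Pi^\perp_{12}\|_F\le\|P^{1/2}\Pi^\perp\|_F=\varepsilon$ and $\tau\le\varepsilon^2$, so its absolute value is at most $t\varepsilon^2$. The third has absolute value at most $t\tau$, because $\|\Pi_{22}\|_F\le\sqrt r$. Comparing the two displays gives

$$(1-3t)\,\varepsilon^2\le(1+2t)\,\tau.$$

Since $t\le\frac18$, this implies $\varepsilon^2\le(1+8t)\tau=(1+\epsilon)\tau$. $\square$
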